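# Conditionally Optimal Approximation of Triangular Stability Maximization under Independent Cascades

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

*Triangular stability maximization* (TSM), introduced by Hu, Zheng, and Lian, asks for $k$ seed users that maximize the expected weight of fully influenced triangles. Its published approximation guarantee is data-dependent. We study the best possible worst-case guarantee under the independent cascade model when every triangle edge has probability at least a fixed $p$. We first show that the existing framework has worst-case ratio $\Theta(p^2)$. On *symmetric* networks, where each edge has the same probability in both directions, we improve the ratio to $p/700$. The analysis rests on a new percolation inequality for triangles that meet three different seeded clusters. We then prove that no polynomial-time algorithm beats $O(p)$ on symmetric networks, assuming the Small-Set Expansion Hypothesis and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. On directed networks, ratio $3p^2+\epsilon$ is NP-hard. Under these assumptions, the existing framework can therefore be improved by a factor of order $1/p$ on symmetric networks, and by only a constant factor on directed ones.

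## 1 INTRODUCTION

Social networks carry opinions and purchasing decisions from user to user, and *influence maximization* (IM) [12] asks which $k$ users should start such a cascade. Many applications value the structure of the influenced network as well as its size. Wang et al. [22] reward influenced edges. Hu, Zheng, and Lian [11] reward influenced triangles, which leads to TSM and to its weighted form, *general triangle influence maximization* (GΔIM).

The triangle objective is not submodular. The Joint Baking Algorithmic Framework (JBAF) of [11] therefore places it between two submodular functions and applies Sandwich Approximation [16]. The resulting guarantee depends on the instance, and the hardness result in [11] concerns exact optimization. This leaves open how much better an efficient algorithm can be.

We answer this question for the independent cascade (IC) model in terms of a lower bound $p$ on the probabilities of triangle edges. Some such parameter is needed, since Theorem 4 excludes a constant ratio independent of $p$ unless $\mathrm P=\mathrm{NP}$.

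### 1.1 Motivating Examples

**Windmills and Cliques.** A seed at the center of about $p^{-2}$ otherwise disjoint triangles influences a constant number of them in expectation. So does a lone seed in a clique on $1/(2p)$ nodes. Seeding the whole clique, however, gains order $p^{-2}$ triangles per seed. A method that scores seeds one at a time can miss this (Lemma 2).

**Three Seeds Sharing Triangles.** Suppose that three seeds each reach one corner of $t$ disjoint triangles. In a directed network, each seed alone gains about $p^2t$, however large $t$ is. In a symmetric network, once $t\gg1/p$, some triangle edge is likely to connect each pair of seeds, and one seed does the work of all three. This suggests that the cooperation that is hard to detect is worth only a factor $1/p$.

### 1.2 Challenges and Our Contributions

The second example is difficult to turn into a general bound. Triangles overlap, and the seeds reach them through an arbitrary random network. The classical argument of Burton and Keane [3] would make two edges of a triangle live in order to join three clusters, which costs $p^2$ again. We instead find the branching points among edges that are already live. This costs a single factor $p$, with an error term that can be maximized efficiently.

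Our contributions are as follows. All concern the IC model with fixed $p$.

- We prove a percolation inequality that bounds the triangle spread in every finite symmetric network (Theorem 1).
- We give a randomized $p/700$-approximation for GΔIM, and hence TSM, on symmetric networks (Theorem 2). When $k\ge6/p^2$, its running time is polynomial even if $p$ is part of the input.
- We show that ratio $O(p)$ is best possible on symmetric networks, assuming the Small-Set Expansion Hypothesis (SSEH) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$ (Theorem 3).
- We show that on directed networks the worst-case ratio of JBAF is within a factor 5 of the best possible unless $\mathrm P=\mathrm{NP}$ (Lemma 1 and Theorem 4).

**Table 1: Worst-case ratios under the IC model for small fixed $p$**

| Networks | JBAF | Best polynomial-time ratio | Hardness assumption |
|---|---|---|---|
| Symmetric | $\Theta(p^2)$ | $\Theta(p)$ | SSEH, $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |
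| Directed | $\Theta(p^2)$ | $\Theta(p^2)$ | $\mathrm{NP}\not\subseteq\mathrm{BPP}$ |

We have not optimized the constants.

## 2 PROBLEM DEFINITION

### 2.1 Preliminaries

*2.1.1 Diffusion Model.* A network is a directed graph $G=(V,E)$ on $n$ nodes. Each arc $e$ is independently *live* with probability $p_e$. A node is *influenced* by $S\subseteq V$ if a live path leads to it from $S$.

The network is *symmetric* if every arc has a reverse arc of the same probability. We then treat the pair as one undirected edge, live with probability $p_e$. This preserves the law of the influenced set, because a cascade needs to try each pair in at most one direction [4, 13]. The components of the live graph are *clusters*, and a set of nodes is *seeded* if it meets $S$. We write $u\leftrightarrow y$ if $u$ and $y$ share a cluster, and $u\leftrightarrow S$ if the cluster of $u$ is seeded.

We use *Harris's inequality* [10]: events that are increasing in the set of live edges are nonnegatively correlated.

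*2.1.2 Triangle Influence Spread.* A *triangle* $T$ is a set of three pairwise adjacent nodes, and it has a weight $\omega_T\ge0$. Put $\omega_u=\sum_{T\ni u}\omega_T$. In TSM, $\omega_T$ is a positive score determined by the arc pattern of $T$. Within each example and reduction below, all triangles have the same pattern, so we normalize their scores to 1.

**Definition 1.** *(Triangle Spreads [11]). The spread $\Gamma(S)$ is the expected weight of the triangles whose three nodes are influenced. The homologous spread $\Gamma^{\mathcal H}(S)$ counts only triangles whose three nodes are reached from one seed. The component spread is $\Gamma^{\mathcal C}(S)=\frac13\sum_u\omega_u\Pr[u\text{ is influenced}]$.*

JBAF runs greedy on the submodular functions $\Gamma^{\mathcal H}$ and $\Gamma^{\mathcal C}$, runs a heuristic for $\Gamma$, and returns the best result. The heuristic takes the $k$ best nodes under a score that lies in $[\omega_u,3\omega_u]$.

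### 2.2 Problem Statement

**Problem Statement 1.** (GΔIM with Floor $p$). *We are given a network, triangle weights, and a budget $k\le n$. Every arc within a triangle of positive weight has probability at least $p>0$, and all other probabilities are arbitrary. The goal is to maximize $\Gamma(S)$ subject to $|S|\le k$.*

Write $\mathrm{OPT}$ for the optimum. An algorithm has *ratio* $\alpha$ if it returns $S$ with $\Gamma(S)\ge\alpha\,\mathrm{OPT}$ with probability at least $2/3$. We first determine the ratio of the existing framework.

**Lemma 1.** *With floor $p$, we have $p^2\Gamma\le\Gamma^{\mathcal H}\le\Gamma$. Hence the $(1-1/e-\epsilon)$-approximate maximizer of $\Gamma^{\mathcal H}$ computed in [11] has ratio $(1-1/e-\epsilon)p^2$.*

**Proof.** Every triangle contains a directed path with two arcs. If the first node is influenced and both arcs are live, one seed reaches the whole triangle. By Harris's inequality, this event has at least $p^2$ times the probability that the triangle is influenced. The upper bound is immediate. □

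**Lemma 2.** *For $p\le1/10$, there are symmetric TSM instances with all probabilities equal to $p$ and arbitrarily large $k$ on which JBAF, run with exact marginal gains, obtains $O(p^2)\,\mathrm{OPT}$. The same holds for greedy on $\Gamma$.*

**Proof.** Let $d=\lfloor1/(2p)\rfloor$, let $d$ divide $k$, and take $k/d$ disjoint cliques on $d$ nodes. Seeding them gives $\mathrm{OPT}=\Omega(k/p^2)$. The cluster size of a clique node is dominated by the total size of a binomial branching process of mean at most $1/2$. It therefore has mean at most 2 and third moment at most an absolute constant $c$.

Add $k$ disjoint *windmills*, each made of $w=\lceil(c+3)/p^2\rceil$ triangles that share only a center. A center alone has spread $g=w(3p^2-2p^3)$, so $c+3\le g=O(1)$.

Suppose that only centers have been chosen so far. Under $\Gamma$ or $\Gamma^{\mathcal H}$, a new center gains $g$, a clique node gains at most $c$, and any other node gains at most $1+2pg<g$. Under $\Gamma^{\mathcal C}$, a new center gains at least $w/3$, and other nodes gain at most $\max\{d^2/3,\,1+2pw\}<w/3$. Thus all three greedy runs choose the centers. So does the heuristic, since $w>3d^2/2$. The centers have spread $kg=O(k)$. □

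## 3 ALGORITHMIC FRAMEWORK

In Sections 3 and 4, the network is symmetric and has floor $p$.

### 3.1 Fan Peeling Framework

Let $h_T(S)$ be the probability that $T$ lies in a single seeded cluster, and put
$$H(S)=\sum_T\omega_Th_T(S)\le\Gamma(S).$$
This is the homologous spread in the undirected representation. For distinct nodes $u,y$ of a triangle $T$ of positive weight, Harris's inequality gives
$$h_T(S)\ge p\,\Pr[u\leftrightarrow y\leftrightarrow S],\qquad h_T(S)\ge p^2\Pr[u\leftrightarrow S].\tag{1}$$

**Definition 2.** *(Fan). A fan is a pair $(u,B)$ with $\emptyset\ne B\subseteq V\setminus\{u\}$. Its triangles are those of the form $\{u,y,z\}$ with $y,z\in B$. Its density is their total weight divided by $|B|$. The weights are $\theta$-sparse if every fan has density at most $\theta$.*

Let $A$ consist of $\lfloor k/2\rfloor$ nodes with the largest values of $\omega_u$. For each triangle $T$ that meets $A$, fix $u_T\in T\cap A$ and $y_T\in T\setminus\{u_T\}$, and put
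$$W(X)=\sum_{T:\,T\cap A\ne\emptyset}\omega_T\Pr[y_T\leftrightarrow X].$$

Algorithm 1 builds three candidates. The first collects homologous triangles, the second completes triangles at $A$, and the third seeds dense fans outright.

**Algorithm 1** Fan Peeling (for $k\ge6/p^2$)

1. $S_1\leftarrow$ a $1/2$-approximate maximizer of $H$ with $k$ seeds.
2. $S_2\leftarrow A\cup X$, where $X$ is a $1/2$-approximate maximizer of $W$ with $\lceil k/2\rceil$ seeds.
3. $S_3\leftarrow\emptyset$, and $\omega'\leftarrow\omega$ with the triangles that meet $A$ set to zero.
4. While $\omega'\ne0$:
   - Find a fan $(u,B)$ of maximum $\omega'$-density.
   - If $|S_3\cup B\cup\{u\}|>k$, leave the loop.
   - Add $B\cup\{u\}$ to $S_3$, and set $\omega'$ to zero on the triangles of the fan.
5. Return the candidate among $S_1,S_2,S_3$ with the largest estimated $\Gamma$.

### 3.2 Theoretical Foundation

The weights left by the loop are sparse. We now bound the spread of an arbitrary seed set $S$ under $\theta$-sparse weights, where $\theta>0$. Call a triangle *split* if its nodes lie in three different seeded clusters.

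**Assigning Triangles to Edges.** Fix $u$. By sparsity, every nonempty $B\subseteq V\setminus\{u\}$ has a node whose triangles in the fan $(u,B)$ weigh at most $2\theta$ in total. Order $V\setminus\{u\}$ by repeatedly removing such a node. For $T\ni u$, let $\pi_u(T)$ be the earlier of the two other nodes of $T$. Then
$$a(u,y):=\sum_{T\ni u:\ \pi_u(T)=y}\omega_T\le2\theta.$$

**Special Copies.** For each edge $e=uy$, put
$$\lambda_{uy}=\frac{p}{4\theta}\bigl(a(u,y)+a(y,u)\bigr)\le p.$$
Independently generate a $\mathrm{Poisson}(\lambda_e)$ number of *special copies* of $e$, and one *ordinary copy* with probability $1-(1-p_e)\exp(\lambda_e)$. This is a valid probability, because $\lambda_e>0$ implies $p_e\ge p\ge1-\exp(-\lambda_e)$. Some copy of $e$ is present with probability exactly $p_e$, so the clusters have the correct law.

**Blocks.** Call the components of the ordinary copies *blocks*. Write $\Pr'$ and $\mathbb E'$ for probability and expectation given the ordinary copies. For a block $U$ and a node $y\notin U$, let
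$$x_U=\Pr\nolimits'[U\leftrightarrow S],\qquad x_y^U=\Pr\nolimits'[y\leftrightarrow S\text{ off }U],$$
where "off $U$" means by a path that avoids $U$. Let $D_U$ count the special copies that join $U$ to nodes $y\notin U$ with $y\leftrightarrow S$ off $U$. Define
$$Y_U=\begin{cases}D_U&\text{if $U$ is seeded,}\\ \max\{D_U-2,0\}&\text{otherwise.}\end{cases}$$
The next lemma bounds the split triangles by this measure of branching.

**Lemma 3.** $\displaystyle\sum_T\omega_T\Pr\nolimits'[T\text{ is split}]\le\frac{40\theta}{p}\sum_U\mathbb E'Y_U.$

**Proof.** A split triangle meets three different blocks. Given such a triangle $T$, let $u$ be a node of $T$ whose block $U$ has the largest value $x_U$. Let $y=\pi_u(T)$, and let $z$ be the third node.

Reveal the clusters of $u$, $y$, and $z$ in this order. Once a cluster is revealed, the special copies that do not touch it keep their original law. If $T$ is split, then $y$ reaches $S$ outside the first cluster, which contains $U$. Likewise, $z$ reaches $S$ outside the first two clusters. Hence
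$$\Pr\nolimits'[T\text{ is split}]\le x_U\cdot x_y^U\cdot\Pr\nolimits'[z\leftrightarrow S]\le x_U^2\,x_y^U.$$
Put $\gamma_U=\sum_{u\in U,\,y\notin U}\lambda_{uy}x_y^U=\mathbb E'D_U$. Summing over $T$ gives
$$\sum_T\omega_T\Pr\nolimits'[T\text{ is split}]\le\sum_Ux_U^2\sum_{u\in U,\,y\notin U}a(u,y)\,x_y^U\le\frac{4\theta}{p}\sum_Ux_U^2\gamma_U.$$

It remains to prove $x_U^2\gamma_U\le10\,\mathbb E'Y_U$. For seeded $U$ this holds because $\mathbb E'Y_U=\gamma_U$. Let $U$ be unseeded. A shortest path from $U$ to $S$ starts with a special copy and then avoids $U$. Therefore
$$x_U\le\Pr\nolimits'[D_U\ge1]\le\min\{1,\gamma_U\}.$$

Given also the special copies that do not touch $U$, the variable $D_U$ is Poisson, and its random mean has expectation $\gamma_U$. Consider
$$\varphi(t)=\mathbb E\max\{\mathrm{Poisson}(t)-2,0\}=t-2+(2+t)e^{-t}=t^3\int_0^1r(1-r)e^{-rt}\,dr.$$
Since $\varphi''(t)=te^{-t}\ge0$, Jensen's inequality gives $\mathbb E'Y_U\ge\varphi(\gamma_U)$. The integral shows that $\varphi(t)\ge t^3\varphi(1)$ for $t\le1$. Convexity and $\varphi(0)=0$ give $\varphi(t)\ge t\varphi(1)$ for $t\ge1$. As $\varphi(1)=3/e-1>1/10$, we obtain
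$$10\,\mathbb E'Y_U\ge\gamma_U\min\{1,\gamma_U\}^2\ge x_U^2\gamma_U.\qquad\square$$

Call a special copy of $uy$ *redundant* if $u\leftrightarrow y\leftrightarrow S$ holds after this one copy is deleted. Let $Z$ be the number of redundant copies. The next lemma adapts the tree counting of Burton and Keane [3].

**Lemma 4.** *In every outcome, $\sum_UY_U\le2|S|+2Z$.*

**Proof.** Form the multigraph whose vertices are the blocks and whose edges are the special copies. Let $F$ be a minimal subgraph that contains the seeded blocks and preserves all connections among them. Then $F$ is a forest, and its unseeded vertices have degree at least 2. In a tree, the numbers $\deg-2$ sum to $-2$. Consequently,
$$\sum_{U\text{ seeded}}\deg_F(U)+\sum_{U\text{ unseeded}}\max\{\deg_F(U)-2,0\}\le2|S|,\tag{2}$$
where blocks outside $F$ have degree zero.

Suppose $Y_U>0$, and take a copy of $uy$ counted by $D_U$, with $u\in U$. After its deletion, $y$ still reaches $S$. So does $u$, because either $U$ is seeded or another copy is counted by $D_U$. If $u$ and $y$ remain connected, the copy is redundant. Otherwise its deletion separates two seeded blocks, so it belongs to $F$.

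Thus, whenever $Y_U>0$, the number $D_U$ is at most $\deg_F(U)$ plus the number of redundant copies at $U$. Each copy has two ends, so (2) proves the lemma. □

**Lemma 5.** $\mathbb EZ\le3H(S)/(4\theta)$.

**Proof.** A Poisson variable $N$ of mean $\lambda$ satisfies $\mathbb E[Nf(N-1)]=\lambda\,\mathbb Ef(N)$. Apply this to the number of special copies of $uy$, with all other copies fixed. It shows that the expected number of redundant copies of $uy$ is $\lambda_{uy}\Pr[u\leftrightarrow y\leftrightarrow S]$. By the definition of $\lambda$ and by (1),
$$\mathbb EZ=\frac{p}{4\theta}\sum_T\omega_T\sum_{u\in T}\Pr[u\leftrightarrow\pi_u(T)\leftrightarrow S]\le\frac{3H(S)}{4\theta}.\qquad\square$$

**Theorem 1.** *In a symmetric network with floor $p$ and $\theta$-sparse weights, every seed set $S$ satisfies*
$$\Gamma(S)\le\frac{80\,\theta|S|+63\,H(S)}{p}.$$

**Proof.** If $\theta=0$, all weights vanish. Otherwise, by Lemmas 3–5, the split triangles have expected weight at most
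$$\frac{40\theta}{p}\Bigl(2|S|+\frac{3H(S)}{2\theta}\Bigr)=\frac{80\,\theta|S|+60\,H(S)}{p}.$$
An influenced triangle that is not split has two nodes in one seeded cluster. By (1) and a union bound over the three pairs, such triangles contribute at most $3H(S)/p$. □

## 4 ALGORITHM DETAILS

### 4.1 Sampling and Greedy Selection

Let $f$ be $H$, $W$, or $\Gamma$, and let $\Omega_f$ be the total weight of the triangles in its definition. A suitable single seed in the heaviest of these triangles has value at least $p^2\Omega_f/n^3$. By Hoeffding's inequality and a union bound, $O(n^7/p^4)$ live graphs estimate $f$ on all seed sets within $p^2\Omega_f/(40n^3)$. This holds for all three functions together with probability at least $2/3$, and we assume this event below.

The empirical versions of $H$ and $W$ are weighted coverage functions, so greedy attains a $1-1/e$ fraction of their optima [18]. Since $(1-1/e)\frac{39}{40}-\frac1{40}>\frac12$, this implements lines 1 and 2.

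Put $\beta=\max_i\Gamma(S_i)$. Then $\beta\ge H(S_1)\ge p^2\Omega_\Gamma/(2n^3)$. Each estimate in line 5 therefore errs by at most $\beta/20$, and the output has spread at least $0.9\beta$. We also have
$$H(S)\le2\beta\qquad\text{whenever }|S|\le k.\tag{3}$$

### 4.2 Peeling Dense Fans

For fixed $u$, a densest fan is a densest subgraph under the edge weights $\omega'_{\{u,y,z\}}$. It can be found in polynomial time by maximum flow [9]. Each completed iteration removes a triangle, so the loop takes polynomial time.

**Lemma 6.** *If $k\ge6/p^2$, the final weights $\omega'$ are $\theta$-sparse for some $\theta$ with $\theta k\le6\beta$.*

**Proof.** If $\omega'=0$, take $\theta=0$. Otherwise let $\theta>0$ be the density of the rejected fan $(u,B)$. Weights only decrease, so every accepted fan had density at least $\theta$.

Suppose $|S_3|\ge k/4$. An accepted fan $(u',B')$ has $|B'|\ge2$, so it removed weight at least $\theta|B'|\ge\frac23\theta(|B'|+1)$. All triangles removed in the loop lie inside $S_3$. Hence $\beta\ge\frac23\theta|S_3|\ge\theta k/6$.

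Suppose $|S_3|<k/4$. The rejected fan has $|B|>3k/4-1\ge k/2$, so $\omega_u\ge\theta k/2$. Since $u\notin A$, every $v\in A$ also has $\omega_v\ge\theta k/2$. By (1), (3), and $|A|\ge k/3$,
$$2\beta\ge H(A)\ge\frac{p^2}{3}\sum_{v\in A}\omega_v\ge\frac{p^2k}{18}\,\theta k\ge\frac{\theta k}{3}.\qquad\square$$

### 4.3 Approximation Guarantee

**Theorem 2.** *Under the IC model, GΔIM on symmetric networks with floor $p$ has a randomized algorithm of ratio $p/700$. Its running time is polynomial for every fixed $p$. For $k\ge6/p^2$, it is polynomial even when $p$ is part of the input.*

**Proof.** If $k<6/p^2$, enumerate all seed sets and return the best under the estimates of Section 4.1. This gives ratio at least $0.9$.

Otherwise run Algorithm 1. Here $p^{-2}\le n$, so the number of samples is polynomial in $n$. Let $S^*$ be optimal. We bound its spread on three classes of triangles.

*Triangles that meet $A$.* They contribute at most $W(S^*)$. Split $S^*$ into two parts of size at most $\lceil k/2\rceil$. By subadditivity, one part has value at least $W(S^*)/2$, so $W(X)\ge W(S^*)/4$. The set $S_2$ influences $T$ whenever $y_T\leftrightarrow X$ and the edge from $u_T$ to the third node is live. Harris's inequality gives $\Gamma(S_2)\ge pW(X)$. This class thus contributes at most $4\beta/p$.

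*Triangles removed in the loop.* Their total weight is at most $\Gamma(S_3)\le\beta$.

*Remaining triangles.* Apply Theorem 1 to $\omega'$, whose homologous spread is at most $H$. By Lemma 6 and (3), this class contributes at most $(80\cdot6+63\cdot2)\beta/p=606\beta/p$.

Hence $\mathrm{OPT}\le611\beta/p$, and the output has spread at least $0.9\beta\ge(p/700)\,\mathrm{OPT}$. □

## 5 LOWER BOUNDS

Both reductions use *hub* nodes and node-disjoint triangles, and every probability equals $p$. A *link* from a hub to a corner of a triangle consists of $J$ paths of length two with private middle nodes. It fails with probability $(1-p^2)^J$ and creates no triangles.

### 5.1 Symmetric Networks

We use the form of SSEH [19] established by Raghavendra, Steurer, and Tulsiani [20, Theorem 3.5], as stated for regular graphs in [2, Conjecture 2.19]. We set the parameter $\epsilon$ there to $1/8$. We also use the hypercontractive bound $\mu^{2/(1+\rho)}$ on the Gaussian noise stability of a set of measure $\mu$, here with $\rho=15/16$.

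**Fact 1.** *Assume SSEH. For every integer $q\ge2$ and every $\xi>0$, it is NP-hard to distinguish the following cases for a regular graph on $N$ nodes. Here $a$ is a uniform node and $b$ is a uniform neighbor of $a$.*

- *Yes: some set $X$ of size $N/q$ has $\Pr[b\notin X\mid a\in X]\le1/4$.*
- *No: every set $X$ has $\Pr[a,b\in X]\le(|X|/N)^{32/31}+\xi$.*

**Theorem 3.** *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. There is an absolute constant $C$ such that, for every fixed rational $p\in(0,1/C)$, no randomized polynomial-time algorithm has ratio $Cp$ for TSM on symmetric IC networks with all probabilities equal to $p$.*

**Proof.** Let $L=\lfloor1/(84p)\rfloor\ge1$. Choose $\delta=1/q$ so small that $4eL\delta^{1/31}\le\delta^{1/32}$, and let $\xi=\delta^{32/31}$. Take an instance of Fact 1. Its nodes are the hubs, and the budget is $k=\delta N$.

Independently sample $LN$ triples $(a,b,c)$, where $a$ is uniform and $b,c$ are independent uniform neighbors of $a$. Discard every triple containing a hub that occurs in more than $21L$ positions overall. For each remaining triple, create a triangle and link its three corners to $a$, $b$, and $c$, respectively. Choose $J$ so that a link fails with probability at most $1/6$.

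*Yes case.* A triple lies in $X$ with probability at least $\delta/2$. Given this triple, its hubs occur in at most $9L$ other positions in expectation. By Markov's inequality, they occur in at most $18L$ other positions with probability at least $1/2$, and then the triple is kept.

The number of kept triples in $X$ thus has mean at least $Lk/4$, and it never exceeds $7Lk$. It is therefore at least $Lk/8$ with probability at least $1/56$. In that event, $\Gamma(X)\ge Lk/16$.

*No case.* Let $m(X)$ count the sampled triples with $a,b\in X$. If $|X|=2k$, this is a binomial variable of mean at most
$$LN\bigl((2\delta)^{32/31}+\xi\bigr)\le4L\delta^{1/31}k.$$
A binomial variable of mean $\mu$ is at least $j$ with probability at most $(e\mu/j)^j$. Hence $\Pr[m(X)\ge128k]\le\delta^{4k}$. There are at most $(e/(2\delta))^{2k}\le\delta^{-3k}$ such sets. With probability at least $1-\delta^k$, we therefore have
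$$m(X)\le128k\qquad\text{whenever }|X|\le2k.$$
Assume this event. Partitioning an arbitrary $X$ into parts of size at most $k$, and summing over pairs of parts, gives
$$m(X)\le128k\,(1+|X|/k)^2.\tag{4}$$

Fix any $k$ seeds, and make every link edge live, which can only increase the spread. Each seed may now be replaced by its hub. At most $42L$ triangle edges touch the corners of a hub, and $42Lp\le1/2$. The number of hubs in one cluster is thus dominated by the total size of a branching process whose offspring mean and variance are at most $1/2$. This size has mean at most 2 and variance at most 4, so its second moment is at most 8.

By Minkowski's inequality, the set $X$ of influenced hubs satisfies $\mathbb E(1+|X|/k)^2\le(1+\sqrt8)^2<15$. An influenced triangle has all its hubs in $X$, so (4) gives $\mathrm{OPT}\le1920k$.

*The gap.* Since $L\ge1/(168p)$, for a large enough absolute $C$ we have $Cp\cdot Lk/16\ge4000k$. Run an algorithm of ratio $Cp$, estimate the spread of its output by simulation, and accept if the estimate exceeds $3000k$. Up to negligible estimation error, we accept with probability at least $1/84$ in the Yes case and at most $\delta<10^{-3}$ in the No case. Repetition gives $\mathrm{NP}\subseteq\mathrm{BPP}$. □

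### 5.2 Directed Networks

A *Label Cover* instance is a biregular bipartite graph with sides $P,R$, alphabets $\Sigma_P,\Sigma_R$, and a map $\psi_{vy}:\Sigma_P\to\Sigma_R$ on each edge. A labeling satisfies $vy$ if $\psi_{vy}$ sends the label of $v$ to the label of $y$. For every $\eta>0$, it is NP-hard to distinguish fully satisfiable instances from those in which at most an $\eta$ fraction of the edges can be satisfied, with alphabet sizes depending only on $\eta$ [1, 6, 21].

**Theorem 4.** *For every fixed rational $p\in(0,1)$ and every $\epsilon>0$, achieving ratio $3p^2+\epsilon$ for TSM is NP-hard on directed IC networks with all probabilities equal to $p$.*

**Proof.** Let $Q=|\Sigma_P|$, and let $t\ge2$ be a constant. The hubs are the pairs $(\mathbf v,\boldsymbol\alpha)\in P^t\times\Sigma_P^t$, and $k=|P|^t$. A *query* to $y\in R$ is a pair $(\mathbf v,i)$ such that $v_i$ is adjacent to $y$.

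For each $y$, each $b\in\Sigma_R$, and each ordered triple of queries to $y$, create a directed 3-cycle with one corner per query. The corner of query $(\mathbf v,i)$ receives a directed link from every hub $(\mathbf v,\boldsymbol\alpha)$ with $\psi_{v_iy}(\alpha_i)=b$. Let $m$ be the number of choices of $y$ together with a triple of queries. Then $m\ge(t|P|^{t-1})^3\ge t^3k$.

*Yes case.* For every $\mathbf v$, seed the hub given by a satisfying labeling. For each $y$ and each triple of queries, the cycle for the label of $y$ has all three corners linked from seeds. For a large enough constant $J$, this gives $\mathrm{OPT}\ge(1-\eta)m$.

*No case.* Fix at most $k$ seeds. A seed that is not a hub affects only one triangle, so these seeds add at most $k\le m/t^3$ to the spread. Discard them. Let $\ell(\mathbf v)$ count the seeds with first coordinate $\mathbf v$, so that $\mathbb E\ell\le1$ for uniform $\mathbf v$.

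Call a corner *fed* if it is linked from a seed. Let $\mu_y(b)$ be the fraction of queries to $y$ whose corners for $b$ are fed. Biregularity gives $\mathbb E_y\sum_b\mu_y(b)\le\mathbb E\ell\le1$. A cycle with no fed corner is never influenced, and a cycle with one fed corner is influenced with probability at most $p^2$. Therefore
$$\frac{\Gamma(S)}m\le3p^2+3\,\mathbb E_y\sum_b\mu_y(b)^2.\tag{5}$$

For $v\in P$, choose $i$ uniformly and then choose $\mathbf v$ uniformly subject to $v_i=v$. Let $\nu_v(a)$ be the probability that some seed $(\mathbf v,\boldsymbol\alpha)$ has $\alpha_i=a$. With $g=\min\{\ell,Q\}$, we have
$$\sum_a\nu_v(a)\le\bar g(v):=\frac1t\sum_i\mathbb E[g\mid v_i=v]\le Q.$$
The centered functions $\mathbb E[g\mid v_i]-\mathbb Eg$ are projections of $g-\mathbb Eg$ onto orthogonal subspaces. Their variances thus sum to at most $\operatorname{Var}g\le Q$, and convexity gives $\operatorname{Var}\bar g\le Q/t$. Call $v$ *heavy* if $\bar g(v)>2$, and *light* otherwise. Since $\mathbb E\bar g\le1$, Chebyshev's inequality shows that at most a $Q/t$ fraction of $P$ is heavy.

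A union bound gives
$$\mu_y(b)\le\mathbb E_{v\sim y}\sum_{a:\,\psi_{vy}(a)=b}\nu_v(a)=\mu'_y(b)+\mu''_y(b),$$
where $v$ is a uniform neighbor of $y$, and $\mu'$ and $\mu''$ are the contributions of light and heavy neighbors. We have $\mathbb E_y\sum_b\mu''_y(b)\le Q^2/t$ and $\sum_b\mu'_y(b)\le2$.

Independently give each light $v$ the label $a$ with probability at least $\nu_v(a)/2$, and each $y$ the label $b$ with probability at least $\mu'_y(b)/2$. The expected satisfied fraction is at least $\frac14\mathbb E_y\sum_b\mu'_y(b)^2$, so this quantity is at most $\eta$.

Since $\mu\le1$, we have $\mu^2\le\mu\mu'+\mu''$, which implies $\mu^2\le\mu'^2+2\mu''$. Substituting into (5) and restoring the discarded seeds gives
$$\mathrm{OPT}\le\bigl(3p^2+12\eta+6Q^2/t+t^{-3}\bigr)m.$$
Taking $\eta$ small and then $t$ large proves the theorem. □

## 6 RELATED WORK

### 6.1 Influence Maximization

Kempe et al. [12] established the submodular framework for IM, and Lu et al. [16] introduced Sandwich Approximation for objectives outside it. Submodular bounds have been used for edges [22], triangles [11], and motifs under the linear threshold model [23]. The closest work to ours is [11], from which we take the problem and the notion of a homologous triangle. We know of no earlier ratio of order better than $p^2$ for TSM, and of no earlier hardness bound for it in terms of $p$.

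Khanna and Lucier [13] used percolation to analyze greedy IM on undirected networks. De Azevedo and Hennebelle [4] recently bounded the adaptivity gap on such networks using connection inequalities, including one of Gladkov [8]. Both works count influenced nodes. Quantitative forms of the Burton–Keane argument [3] have been developed on lattices [5], whereas Theorem 1 concerns arbitrary finite graphs and the dependence on $p$.

### 6.2 Dense Subgraphs and Hardness

When all probabilities vanish, TSM on an undirected graph is the triangle-densest-$k$-subgraph problem of Konar and Sidiropoulos [14]. Choosing high-degree nodes and then completing them, as in line 2 of Algorithm 1, follows Feige, Kortsarz, and Peleg [7]. Random sparsification is a standard route to degree-dependent hardness, used for example in [15], and Theorem 3 applies it to the instances of [20]. Theorem 4 combines a coverage reduction in the style of Feige [6] with queries to tuples, as in Moshkovitz's fortification [17].

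## 7 CONCLUSION

Under the IC model with a fixed floor $p$, and under the stated complexity assumptions, the best polynomial-time ratio for TSM is $\Theta(p)$ on symmetric networks and $\Theta(p^2)$ on directed ones. The improved algorithm requires symmetric probabilities, so it does not cover the setting $p(u,v)=1/\text{in-degree}(v)$ on irregular graphs. That setting, the linear threshold model, and cliques on more than three nodes remain open.
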